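# Global Optimization of Markov Random Fields with Edge-Preserving Priors: Stability or NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the complexity of Maximum *a posteriori* restoration for a large class of fixed Markovian models, the observed image being the only input. Labels are real and interactions link nearest neighbours in dimension at least two. The fidelity is even, differentiable and strictly convex, with a mild condition on its curvature. The prior is a sublinear function of the difference of two labels. It may be smooth with one inflection point, strictly concave with a corner at zero, or singular like the Potts and truncated quadratic priors. We prove a dichotomy. If every image has a unique restoration, then every stationary point is a global minimizer and, for efficiently computable potentials, the minimum is reached within $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. If a single image has two restorations, then minimization on $N$ pixels is NP-hard even with an additive error $N^{1-\alpha}$, for any $\alpha>0$. Explicit thresholds are given for several Gaussian and non-Gaussian noise models.

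*Key words:* Markov random fields, global optimization, non-convex regularization, stability, complexity dichotomy

## 1 Introduction

Image restoration is commonly stated as the minimization of a fidelity term plus a prior. Darbon [8] showed that a maximum flow yields a global minimizer, whatever the fidelity, when the prior is submodular. He also showed that a submodular function of the difference of two labels must be convex. This leaves out the non-convex priors designed to preserve edges, whose global minimizers were studied by Nikolova [15] and by Durand and Nikolova [9]. We ask for which noise models and which of these priors the global minimizer can be computed by any method.

Let $d\ge2$, and let $\mathcal V\subset\mathbb Z^d$ be a box of $N$ sites whose pairs of nearest neighbours form the set $\mathcal E$. Given an observed image $v$, we minimize over $u\in\mathbb R^{\mathcal V}$ the energy

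$$E(u|v)=\sum_{p\in\mathcal V}f(u_p-v_p)+\sum_{(p,q)\in\mathcal E}g(u_p-u_q).\tag{1}$$

The *model* $(f,g,d)$ is fixed, and the regularization weight is part of $g$. We make two assumptions throughout.

**(F)** The fidelity $f$ is even and $C^1$, with $f(0)=0$. It is $C^2$ on $(0,\infty)$, and $f''$ has a positive lower bound on each interval $(0,r]$.

Examples are $|t|^a$ for $1<a\le2$, $\log\cosh t$ and $\sqrt{1+t^2}-1$.

**(P)** The prior $g$ is even, with $g(0)=0$. It is positive, continuous and nondecreasing on $(0,\infty)$. It is concave on some half-line $[\tau,\infty)$, and $g(t)=O(t^\gamma)$ at infinity with $\gamma<1$. Moreover, it is of one of three kinds:

- *smooth*: $g$ is $C^2$, and $g''$ is bounded, positive on $(0,\tau)$ and negative on $(\tau,\infty)$;
- *cornered*: $g$ is continuous, $\tau=0$, and $g''$ is continuous, bounded and negative on $(0,\infty)$;
- *singular*: $g(t)/t\to\infty$ as $t\to0^+$, or the one-sided derivatives satisfy $g'_-(t_0)>g'_+(t_0)$ at some $t_0>0$.

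The priors $t^2/(1+t^2)$, $\log(1+t^2)$ and $1-e^{-t^2}$ are smooth. The priors $\log(1+|t|)$ and $|t|/(1+|t|)$ are cornered. The Potts prior, $|t|^a$ with $0<a<1$, and the truncated linear and quadratic priors are singular.

The model is called *stable* if (1) has a unique minimizer for every box and every $v$. Equivalently, a minimizer can be selected continuously in $v$ (see Section 3). Our main contribution is the following.

**Theorem.** *Assume (F) and (P).*

1. *If the model is stable, then $g$ is not singular and every stationary point of (1) is its global minimizer. If, in addition, $f$ and $g'$ can be evaluated in polynomial time on $[0,\infty)$, then an image whose energy is within $\varepsilon$ of the minimum can be computed in time polynomial in the input size and $1/\varepsilon$.*
2. *If the model is not stable, let $\alpha>0$. Unless P = NP, no polynomial-time algorithm always returns an image whose energy is within $N^{1-\alpha}$ of the minimum. This holds even for observed values that are polynomially bounded multiples of $N^{-2}$.*

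Thus, within this class, tractability coincides with well-posedness. Some tractable energies are neither convex nor submodular, while singular priors are hard for every weight and every fidelity satisfying (F). The theorem does not cover fidelities that are not strictly convex, such as $|t|$, nor eventually constant priors that are not singular, such as Tukey's.

Section 2 discusses related works and Section 3 gathers elementary facts. The two parts of the theorem are proved in Sections 4 and 5. Section 6 gives examples and Section 7 concludes.

## 2 Related Works

### 2.1 Tractable energies

Minimum cuts handle convex priors [11] and, more generally, submodular ones [8]. By flipping the labels on one colour of the checkerboard, Darbon also treats a concave prior for halftoning. We use this change of variables in Proposition 4.

Another approach keeps a non-convex prior weak enough for the whole energy to be convex. It goes back to Blake and Zisserman [2] and underlies convex non-convex denoising [13]. Bouman and Sauer [3] advocated convex models because their estimates depend continuously on the data. Durand and Nikolova [9] proved that non-convex regularized least squares are stable at almost all data. Our result shows that the exceptional data decide the worst-case complexity.

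### 2.2 Hard energies

Boykov, Veksler and Zabih [4] proved that the Potts energy is NP-hard when the data costs are part of the input. Dichotomies are known for finite label sets and arbitrary interaction graphs [12,17], and planar energies with arbitrary terms are studied in [14].

Closest to our work, Alexeev and Ward [1] proved hardness for the truncated quadratic prior, and Chen et al. [6] for general concave penalties and convex losses. Both reductions encode the instance in a linear observation operator. In (1) there is no such operator, and a reduction can choose neither the graph nor the weights. To our knowledge, no published result classifies these fixed models or relates their complexity to their stability.

## 3 Elementary Properties of Minimizers

A *network* is a finite graph of degree at most $2d$ with a datum at each site. Its energy is defined as in (1), and the *excess* of a configuration is its energy minus the minimum. The energy is lower semicontinuous and coercive. Hence minimizers exist, and limits of minimizers for converging data are minimizers.

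**Proposition 1.**

*(a) There is a constant $R$ such that, in any network, if $|u_p-v_p|>R$ then replacing $u_p$ by $v_p$ lowers the energy by more than $1$.*

*(b) Let $X(h)$ be the set of minimizers of $m(x)+f(x-h)$, where $m$ is lower semicontinuous and bounded below. If $h<h'$, then $\max X(h)\le\min X(h')$.*

*(c) If $\min X(h)\le x\le\max X(h')$, then $\min X(h'')\le x\le\max X(h'')$ for some $h''$ between $h$ and $h'$.*

*(d) A continuous map of $\mathbb R^n$ at bounded distance from the identity is onto.*

**Proof.** By (P) we have $g(t+s)-g(t)\le g(\tau+|s|)=o(|s|)$, whereas $f$ grows at least linearly. This gives (a). For (b), add the two optimality inequalities and use the strict convexity of $f$. The two conditions on $h''$ in (c) define nonempty closed sets that cover an interval, so these sets meet. Finally, (d) follows from Brouwer's theorem. □

By (b), two minimizers that differ at a site $q$ rule out any selection that is continuous in $v_q$. Conversely, a minimizer that is always unique is continuous by (a). This proves the equivalence mentioned in the introduction.

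## 4 Stable Models

A singular prior is never stable, as shown at the start of the proof of Proposition 4. So let $g$ be smooth or cornered, and set $\lambda=g'(0^+)$. The prior part of (1) is then $J=\lambda\,\mathrm{TV}+\Psi$, where $\mathrm{TV}(u)=\sum|u_p-u_q|$ and $\nabla\Psi$ is $C$-Lipschitz with $C$ independent of the box. We write $\partial J=\lambda\,\partial\mathrm{TV}+\nabla\Psi$. An image $u$ is *stationary* if $-f'(u-v)\in\partial J(u)$, where $f'$ acts sitewise.

The next argument is in the spirit of the fixed-point proof that Chebyshev sets are convex.

**Proposition 2.** *Assume the model is stable. For every $u$ and every $\xi\in\partial J(u)$, there are data $v$ such that $u$ minimizes $E(\cdot|v)$ and $\xi=-f'(u-v)$. In particular $\|\xi\|_\infty\le f'(R)$, and every stationary point is a global minimizer.*

**Proof.** Let $u(v)$ be the minimizer, and let $\xi(v)=-f'(u(v)-v)\in\partial J(u(v))$. The map $v\mapsto u(v)+\xi(v)/(2C)$ is continuous and at bounded distance from the identity, so it is onto. Choose $v$ whose image is $u+\xi/(2C)$. The function $J+C\|\cdot\|^2$ is strictly convex and has a common subgradient at $u$ and $u(v)$. Hence $u(v)=u$ and $\xi(v)=\xi$. Since $f'$ is injective, $u$ and $\xi$ determine $v$, which gives the last claim. □

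**Proof of part 1 of the Theorem.** We use the proximal gradient method on the cube $Q=\{z:\|z-v\|_\infty\le R+1\}$, starting from $v$. One step replaces $u$ by the minimizer $z\in Q$ of

$$\sum_pf(z_p-v_p)+\lambda\,\mathrm{TV}(z)+\langle\nabla\Psi(u),z\rangle+C\|z-u\|^2 .$$

The step lowers $E$ by at least $\frac C2\|z-u\|^2$, and $E$ varies by $O(N)$ on $Q$. So within $O(N/\eta^2)$ steps we reach one with $\|z-u\|\le\eta$.

Its optimality condition gives $\xi\in\partial J(z)$ and an outer normal $\nu$ to $Q$ with $f'(z-v)+\xi+\nu=O(\eta)$. As $\|\xi\|_\infty\le f'(R)<f'(R+1)$, we have $\nu=0$ for small $\eta$. By Proposition 2, $z$ is the global minimizer for data $v'$ such that $f'(z-v')=-\xi$. By (F), $\|v-v'\|_\infty=O(\eta)$. Therefore $z$ has excess $O(N\eta)$ for the data $v$, and we take $\eta$ proportional to $\varepsilon/N$.

Each step is a strongly convex problem on a cube, which can be solved in polynomial time to any inverse polynomial precision [10]. Since $E$ is Lipschitz on $Q$, a precision equal to a small multiple of $\eta^2/N$ preserves these estimates. □

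## 5 Unstable Models

We first turn an arbitrary tie between two minimizers into a network that reverses a signal. Long chains of such networks behave like Boolean variables. From them we build a network that selects one output out of three, and we conclude by a reduction from planar satisfiability.

### 5.1 From a tie to a link

A tie could occur deep inside an image, where nothing can be connected to it. We show that some tie reaches the boundary. Call a site *loose* if, for some data, two minimizers differ at that site.

**Proposition 3.** *Let $g$ be smooth or cornered. If a box has a loose site, then it has one on its top face, where the second coordinate is maximal.*

**Proof.** Let $A$ be the set of loose sites and let $q$ be a highest one. Suppose that the site $p$ above $q$ is in the box. Then $p\notin A$, and $q$ is its only neighbour in $A$.

*Reduction to one edge.* Fix data $v^0$ with two minimizers that differ at $q$. They take common values outside $A$. Freeze these values outside $A\cup\{p\}$, and freeze the data on $A\setminus\{q\}$. Write $x=u_q$, $y=u_p$ and $h=v_q$, and let $y^0,h^0$ be the initial values of $y,h$. Minimizing the terms that involve $A$ gives

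$$\Phi(y,h)=\min_x\ m(x)+f(x-h)+g(x-y)$$

for some continuous $m$. Let $X(y,h)\subset[h-R,h+R]$ be the set of minimizers, and write $t=x-y$.

Outside $A$ the minimizer of (1) is unique, hence continuous in the data. By Proposition 1(d), for any $(y,h)$ we can choose the data outside $A$ so as to obtain the frozen values and $u_p=y$. Hence there is $s$ with $|s-y|\le R$ such that

$$y\ \text{minimizes}\ \Phi(\cdot,h)+\Theta_s,\qquad\Theta_s(y')=f(y'-s)+\sum_jg(y'-c_j),\tag2$$

where the $c_j$ are the frozen values at the other neighbours of $p$.

Call $y$ *ordinary* if $g$ is smooth or if $y$ is none of the $c_j$. At an ordinary $y$, (2) gives

$$g'(t)=\Theta_s'(y)\tag3$$

for every minimizer at which $g'(t)$ exists. So at most one minimizer has $|t|>\tau$, and at most one has $|t|\le\tau$.

Some point of $X(y^0,h^0)$ has $|t|>\tau$. This follows from (3) in the smooth case and is obvious when $\tau=0$. Changing all signs if needed, we assume $t>\tau$. Call $y$ *split* if $X(y,h^0)$ has at least two points and its largest point $x^+(y)$ exceeds $y+\tau$. Thus $y^0$ is split.

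*We claim that if $y_0$ is split, then every slightly smaller $y$ is split and $x^+(y)\ge x^+(y_0)$.* Write $x^+=x^+(y_0)$, and choose $a<b$ strictly between $\max\{\min X(y_0,h^0),\,y_0+\tau\}$ and $x^+$.

First, $X(y,h)$ misses $[a,b]$ when $y<y_0$ and $(y,h)$ is close to $(y_0,h^0)$. Otherwise we pass to the limit in (2) and (3). We obtain $x\in[a,b]$ and $s$ such that (2) holds at $(y_0,h^0)$ and the left derivative of $\Theta_s$ at $y_0$ is $g'(x-y_0)$. Since $y_0$ then minimizes $g(x^+-\cdot)+\Theta_s$, we get $g'(x-y_0)\le g'(x^+-y_0)$. This contradicts the strict concavity of $g$ beyond $\tau$.

Next, let $\Phi_-$ and $\Phi_+$ be the minima over $x\le a$ and over $x\ge b$, with $x$ in a large fixed interval. The difference $\Delta=\Phi_--\Phi_+$ is locally Lipschitz and vanishes at $(y_0,h^0)$. It increases in $h$ at rate at least $f'(b-h)-f'(a-h)>0$. Its zero set is therefore locally a Lipschitz curve $h(y)$.

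For $y<y_0$ on this curve, $\Phi_-=\Phi_+=\Phi$. By (2), $\Phi_-(\cdot,h(y))$ is touched from below at $y$ by a function of slope $-\Theta_s'(y)$. By (3), $\Phi_+(\cdot,h(y))$ is touched from above by a function of the same slope. Hence

$$\Delta(y',h(y))\ge-o(|y'-y|),\qquad\text{so that}\qquad h(y')\le h(y)+o(|y'-y|).$$

It follows that $h'=0$ wherever it exists. Thus $h(y)=h^0$, and $y$ is split. (This is the Clausius–Clapeyron argument for a coexistence curve.) Lastly, lowering $y$ raises $g(x-y)$ strictly more at any $x\in[b,x^+)$ than at $x^+$. So no such $x$ is a minimizer, and the claim is proved.

*Conclusion.* Consider the set of those $y\le y^0$ for which $X(y,h^0)$ contains a point with $t\le\tau$ and a point with $x\ge x^+(y^0)$. This set is closed, and it is bounded below by $h^0-R-\tau$. Its elements are split. By the claim and (3), it is nonempty and has no least element, a contradiction. □

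A *link* is a network with two distinguished sites, its *tips*, whose values over all minimizers form a set $\{(x,o-x):x\in Z\}$, where $o\in\mathbb R$ and $Z$ is not an interval. Networks are joined by *contacts*, that is, edges between tips. A contact costs zero exactly when its two values agree. Adding a constant to the data of a network shifts its minimizers by that constant.

**Proposition 4.** *Assume the model is not stable. For arbitrarily large even $D$, there is a link that is an induced subgraph of $\mathbb Z^d$ of the following shape. It contains a straight segment of $D$ sites whose ends are the tips, and its other sites lie within a distance independent of $D$ from the middle.*

**Proof.** *Case 1: $g$ is singular.* Take two adjacent sites with data $(h,-h)$. By strict convexity of $f$, the minimizers have the form $(x,-x)$, where $x$ minimizes $f(x-h)+g(2x)/2$. We have $x=0$ for $h=0$, and $x\ge h-R$ in general.

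If $g$ has a concave corner at $t_0$, then $t_0/2$ is never a minimizer. If $g(t)/t\to\infty$, a small enough $x>0$ is worse than $0$ for all $h\in[0,R+1]$. In both cases Proposition 1(c) yields a link, so the model is unstable. An odd number of copies in series, with alternating orientations, gives a longer link.

*Case 2: $g$ is smooth or cornered.* By Proposition 3, there is a box with data whose minimizers differ at a site $q$ of the top face. Let $h^0$ be the datum at $q$. Let $K(x)$ be the least energy of the box given $u_q=x$, and let $a<b$ be the extreme minimizers of $K$.

Place the segment two rows above the box, and join it to $q$ by one site, the *stalk*. Do this near the middle of the segment, and add the mirror image of the box and stalk on the other side, without adjacency between the two. Give $q$ a datum $h\in[h^0-1,h^0+1]$ and the stalk a datum $M$ or $-M$. Give the segment alternating data $\pm3M$, and give mirror sites opposite data. The segment, the two stalks, $q$ and its mirror image form a tree. For large $M$, Proposition 1(a) confines the difference along each tree edge to one of the two half-lines on which $g''<0$.

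Minimize out the other sites, and set $z_p=\pm u_p$ according to the colour of $p$ on the checkerboard. Each tree edge becomes a concave function $g(z_p+z_r)$ of a sum, which is submodular [8]. Hence the minimizers $z$ are closed under sitewise minimum.

Suppose that two minimizers $z\le z'$ agree at a site. They satisfy the same first order condition there. At $q$ and its mirror image, this condition is obtained by translating the whole box. As $g'$ is strictly decreasing on each half-line, they agree at the neighbouring sites, and so on the whole tree. Applying this to the minimum of any two minimizers shows that they are either equal or strictly ordered at every site.

The mirror image of a minimizer $z$ is a minimizer with the same sum, so it equals $z$. The tips thus have opposite values of $u$. Moreover, the tip value is a continuous strictly monotone function of $u_q$. It remains to choose the parameters so that the set $X(h)$ of values of $u_q$ is not an interval.

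Halving the energy of symmetric configurations, $X(h)$ is the set of minimizers of

$$K(x)+f(x-h)-f(x-h^0)+L(x),\qquad|x-h^0|\le R+1.$$

Here $L(x)$ is a minimum over the stalk value $y$ of $g(y-x)$ plus a function of $y$. So $L$ is strictly concave and monotone. Its slope tends to $0$ as $M\to\infty$, and the datum of the stalk lets us choose the sign of this slope.

Suppose that $X(h)$ is always an interval. By Proposition 1(b,c), each $x\in(a,b)$ belongs for large $M$ to some $X(h_x)$, and $h_x\to h^0$. In the limit $x$ minimizes $K$, so $K$ is constant on $[a,b]$. Optimality then forces the concave function $L$ to be differentiable at $x$, with

$$L'(x)=f'(x-h^0)-f'(x-h_x).$$

Take $x<x'$ in an open subinterval of $(a,b)$ that avoids $h^0$. From $h_x\le h_{x'}$ and $L'(x)>L'(x')$ we get

$$\int_0^{h_x-h^0}\big[f''(x-h^0-s)-f''(x'-h^0-s)\big]\,ds>0 .$$

The upper limit tends to $0$ and has the sign of $L'$. Using both signs gives $f''(x-h^0)=f''(x'-h^0)$. So $f''(\cdot-h^0)$ is constant on the subinterval. But then the integral vanishes for large $M$, a contradiction. □

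We fix a link with $D$ large enough for Appendix A.

**Proposition 5.** *There is a series of nine shifted links, called the* inverter*, whose least excess $I(x,y)$ given the tip values vanishes exactly at two points $(0,e+\delta)$ and $(\delta,e)$, with $\delta>0$. The function $I$ is continuous at these points.*

**Proof.** For $c\in\mathbb R$, put three copies of a link in series, shifted by $0$, $o-c$ and $2(o-c)$. At zero cost their parameters are $x$, $c-x$ and $x$. The set $Z$ is thus replaced by $Z\cap(c-Z)$.

Shift so that $\min Z=0$, and let $(a,b)$ be a gap of the compact set $Z$. The choice $c=b$ gives a set $Z'$ that contains $0$ and $b$ and misses $(0,b-a)$. Let $\delta$ be its least positive element. A second application, with $c=\delta$, leaves $\{0,\delta\}$.

Continuity is clear if $g$ is continuous. Otherwise $g$ is singular and the inverter is a path. At zero cost, its first two thirds have parameters $0$ and $\delta$ in some order, so one of them has unequal tip values. Some edge therefore carries a nonzero difference, at which $g$ is continuous. The two sides of this edge can be translated independently at small cost. □

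### 5.2 Wires

A *unit* is an inverter followed by its reversed copy. Its least excess $U(x,y)$ is symmetric, lower semicontinuous and coercive. It vanishes exactly at the *states* $(\sigma\delta,\sigma\delta)$, $\sigma\in\{0,1\}$, and it is continuous there.

The *cost* of a series of units is the sum of their excesses and of the contact terms. Let $\Lambda_\sigma(x)$ be the infimum cost of a half-infinite series that is in contact with the value $x$ and tends to the state $\sigma$. Let $\omega$ be the infimum cost of a doubly infinite series that goes from one state to the other. Both are finite.

A *defect* is a unit whose tips are not within $\delta/3$ of a common state, or a contact between units that are within $\delta/3$ of different states. Each defect costs at least a positive constant. Hence $\omega>0$, and

$$\Lambda_\sigma(\sigma\delta)=0,\qquad\Lambda_\sigma(x_n)\to0\ \Longrightarrow\ x_n\to\sigma\delta .\tag4$$

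A *wire* is a series of $\ell$ units, with a contact to an outer site at each end. Let $v_*$ be the datum at the left tip of a unit, and let $\mu=f'(\delta-v_*)-f'(-v_*)>0$. We apply a *field* $h$ by lowering this datum by $h/(\ell\mu)$ in every unit. For bounded left tip values $x_i$, and up to a constant that we drop, this adds to the cost

$$\frac h{\ell\mu}\sum_{i=1}^{\ell}\big[f'(x_i-v_*)-f'(-v_*)\big]+o(1).\tag5$$

The next statement is a sharp-interface limit of a kind familiar in $\Gamma$-convergence [5].

**Proposition 6.** *Let $|h|\le\omega$. Set $H_h(\sigma,\sigma)=h\sigma$, $H_h(\sigma,1-\sigma)=\omega+\min(h,0)$ and*

$$W(x,y)=\min_{\sigma,\sigma'}\ \Lambda_\sigma(x)+H_h(\sigma,\sigma')+\Lambda_{\sigma'}(y).$$

*As $\ell\to\infty$, uniformly bounded configurations whose outer values tend to $(x,y)$ cost at least $W(x,y)-o(1)$. There are configurations with outer values $(x,y)$ that cost at most $W(x,y)+o(1)$.*

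**Proof.** For the lower bound we may assume that the costs are bounded. The number of defects is then bounded. Along a subsequence, the defects and the two ends form clusters of bounded size whose mutual distances tend to infinity. Between two consecutive clusters, all units are near one state. Let $\sigma$ and $\sigma'$ be the first and last of these states.

Take pointwise limits around each cluster. By lower semicontinuity, the two ends cost at least $\Lambda_\sigma(x)$ and $\Lambda_{\sigma'}(y)$, and each change of state costs at least $\omega$. Only boundedly many units are farther than a given distance from both states. So (5) tends to $h\theta$, where $\theta$ is the limiting proportion of state $1$. Without a change of state, $\theta=\sigma$. Otherwise $h\theta\ge\min(h,0)$. If moreover $\sigma=\sigma'$, there are at least two changes, and $2\omega+\min(h,0)\ge h\sigma$.

For the upper bound, take nearly optimal infinite series, truncate them far out, and fill in with exact states. Each truncation is repaired by one unit whose tips are both near the same state, and its cost tends to $0$ by continuity of $U$. If $\sigma\ne\sigma'$, put the change of state near the end that minimizes $h\theta$. □

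### 5.3 A symmetric selector

Proposition 6 gives no rate, so its errors could accumulate over a large network. We avoid this by applying it to a single gadget that has an exact symmetry.

**Proposition 7.** *There are $\ell_0$, $\varepsilon_0\in(0,1)$ and planar networks $S_\ell$, each with three output tips on the outer face, such that for $\ell\ge\ell_0$:*

1. *every permutation of the outputs extends to an automorphism of $S_\ell$ that preserves the data;*
2. *in every configuration of excess at most $\varepsilon_0$, one output is within $\delta/4$ of $\delta$ and the other two are within $\delta/4$ of $0$.*

**Proof.** We join a fixed number of *nodes* by wires of length $\ell$, whose data may be shifted to any *level*. A node is a shifted inverter, a single unit (a *cap*), or a *junction*. A junction consists of three units whose inner tips form a path of three sites. The unit of the middle site is its *stem*, and the other two are its *arms*.

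In the associated *Boolean model*, each end of a wire carries a bit. A wire costs $H_h$. A node costs the infimum of its excess plus the terms $\Lambda_\sigma$ at its wired tips, each measured from the level of its wire. By (4), a junction costs zero exactly when its three bits agree.

*Negation.* Put an inverter between wires of levels $0$ and $e'$. As $e'\to e$, its costs for the bits $(0,1)$ and $(1,0)$ tend to $0$, by continuity of $I$. By (4), its other two costs stay bounded away from $0$. A small field on the second wire makes the first two costs equal. So for $e'$ close to $e$, this node and wire have minimal cost exactly when they negate the bit.

For a large fixed $k$, alternate $k+1$ negations of level step $e$ with $k$ reversed ones of step $-(e+e/k)$. The steps sum to zero and their number is odd. Then pass through the two arms of a junction whose stem is wired to a cap. This junction only serves to adjust a parity in Appendix A. Up to a constant, the resulting chain has a Boolean cost $V\ge0$ with $V(0,1)=V(1,0)=0$ and $V(0,0)>0$.

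*Exclusion.* Add at each end of this chain a wire with field $h=\min\{V(0,0),\omega\}$. The total cost is at least $h$, since the inner bits $(0,0)$ cost $V(0,0)$ and a wire with a bit $1$ costs at least $h$. The value $h$ is attained for the outer bits $(0,1)$ and $(1,0)$. It is also attained for the outer bits $(0,0)$, with inner bits $(0,0)$ or $(1,0)$. The outer bits $(1,1)$ cost at least $2h$.

*Selection.* Take junctions $T_1,T_2,T_3$, and a junction $T_{ij}$ for each ordered pair $i\ne j$. Wire the two arms of $T_i$ to the stems of the two junctions $T_{ij}$. For each ordered pair, run an exclusion from an arm of $T_{ij}$ to an arm of $T_{ji}$. Wire the stem of $T_i$ to a cap, whose free tip is output $i$. The result is a ring with doubled sides, so it is planar, and property 1 holds by construction.

The Boolean minimizers give the outputs exactly the patterns with at most one bit $1$. We put the same small negative field on the three output wires, so that only the patterns with exactly one bit $1$ remain.

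Suppose that property 2 fails for all $\ell_0$ and $\varepsilon_0$. Take counterexamples with $\ell\to\infty$ and excess tending to $0$. They are bounded by Proposition 1(a), so we may assume that they converge on the nodes. By the two bounds of Proposition 6, the limit, with suitable bits, attains the Boolean minimum and the infimum at every node. The infimum at a cap is zero. By (4), the outputs therefore tend to a permutation of $(\delta,0,0)$, a contradiction. □

### 5.4 The reduction

**Proof of part 2 of the Theorem.** Satisfiability is NP-complete for formulas whose variable–clause graph is planar, whose clauses have two or three literals, and whose variables occur three times, each literal at most twice [7]. Consider such a formula.

*The network.* Let $c_1,c_2,c_3$ be the outputs of a minimizer of $S_\ell$, with $c_1$ near $\delta$. By symmetry, every permutation of them is attained at zero excess. We do not know whether $c_2=c_3$, so we treat the three values as distinct colours.

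We write a copy of $S_\ell$ as a triple of names. Outputs with the same name are joined by contacts, and a dot is an unconnected output. A constant $c_i$ denotes a contact with a new site of datum $c_i$.

Each variable gets the triple $(x,\bar x,c_3)$. Other outputs named $x$ or $\bar x$ are put in contact with those of this triple. Each clause $l_1\vee l_2\vee l_3$ gets new names $a_1,a_2,a_3,b,b'$ and the triples

$$(a_1,a_2,a_3),\quad(a_1,\bar l_1,\cdot),\quad(a_2,\bar l_2,\cdot),\quad(a_3,b,\cdot),\quad(b,b',c_2),\quad(b',\bar l_3,\cdot).$$

For a clause with two literals, $\bar l_1$ is replaced by $c_1$. Appendix A shows that, for a polynomially bounded $\ell\ge\ell_0$, this network can be drawn in polynomial time as an induced subgraph of $\mathbb Z^d$.

*Completeness.* Suppose that the formula is satisfiable. Give true literals colour 1 and false literals colour 2. Set $(b,b')=(1,3)$ if $\bar l_3$ has colour 1, and $(b,b')=(3,1)$ otherwise. The colours of $\bar l_1,\bar l_2,b$ could coincide only if they were all 1, which would violate the clause. So $a_1,a_2,a_3$ can be given distinct colours that avoid these three respectively. Each dot takes the remaining colour of its triple. All selectors then have zero excess, and all contacts and constants cost zero.

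*Decoding.* For a satisfiable formula, the excess of the network is therefore the sum of these nonnegative terms. Fix a positive $\varepsilon_1<\min\{\varepsilon_0,g(\delta/8),f(\delta/8)\}$, and consider a configuration of excess at most $\varepsilon_1$. Call an output true if it exceeds a fixed rational number strictly between $\delta/4$ and $3\delta/4$.

Each triple has exactly one true output, and equal names agree. The constant $c_1$ is true, while $c_2$ and $c_3$ are false. If $a_1$ or $a_2$ is true, then so is $l_1$ or $l_2$. If $a_3$ is true, then $b$ is false, $b'$ is true, and $l_3$ is true. We thus read off a satisfying assignment.

*The image.* Place $n$ mutually non-adjacent copies of the network in a cube of $N=nP$ sites, where $P$ is polynomial in the size of the formula. Choose a polynomially bounded $n$ with $N^{1-\alpha}+2\le n\varepsilon_1$. Give all other sites an integer datum $M$ of order $N^{2/(1-\gamma)}$. Round all data to multiples of $N^{-2}$.

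On configurations within $R+1$ of the data, an edge between a copy and the background costs $g(M)+O(M^{\gamma-1})$. Rounding changes the energy by $O(1/N)$. For large $N$, the energy (1) therefore differs by at most $1$, up to a constant, from the sum of the energies of the copies and of the background.

Take an image of excess at most $N^{1-\alpha}$, and reset its sites as in Proposition 1(a). The excesses of the copies then sum to at most $n\varepsilon_1$. If the formula is satisfiable, one copy decodes to a satisfying assignment.

Finally, we need not compute the real numbers used as data. They are bounded, and the sites fall into a bounded number of known classes of equal data. Both bounds are independent of $\ell$ and of the formula. We try all the polynomially many rounded values for these classes, run the assumed algorithm on each image, and test every decoded assignment. This decides satisfiability in polynomial time. □

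## 6 Examples

The theorem reduces a question of complexity to one of uniqueness, which can often be settled by hand. Let $\kappa=\sup_{t>0}(-g''(t))$ and $\lambda=g'(0^+)$.

**Proposition 8.**

1. *Let $f(t)=t^2/2$, and let $g$ be smooth or cornered. The model is stable if and only if $4d\kappa\le1$.*
2. *Let $f''$ be nonincreasing on $(0,\infty)$, and let $g$ be cornered with $g''(0^+)=-\kappa$. The model is stable if and only if there is $r$ with $f'(r)=2d\lambda$ and $4d\kappa\le f''(r)$.*

**Proof.** On a box, $\sum(z_p-z_q)^2<4d\|z\|^2$ for $z\ne0$. In case 1, the condition thus makes $E$ strictly convex. In case 2, stationarity places all minimizers in the cube $\|u-v\|_\infty\le r$, on which the condition makes $E$ strictly convex.

Conversely, assume stability, and let $u$ be a checkerboard with differences $\pm t$, $t>0$. By Proposition 2, it is a global minimizer for some data. At interior sites $|u_p-v_p|=r_t\le R$, where $f'(r_t)=2d\,g'(t)$. Take the second variation along the checkerboard pattern restricted to the interior, and let the box grow. This gives $f''(r_t)+4d\,g''(t)\ge0$. We conclude by varying $t$ in case 1, and by letting $t\to0$ in case 2. □

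For instance, let $d=2$ and $g(t)=\beta\log(1+|t|)$. Part 1 of the theorem applies when $\beta\le\beta_c$, and part 2 when $\beta>\beta_c$, with the following values.

| Noise | $f(t)$ | $\beta_c$ |
|---|---|---|
| Gaussian | $t^2/2$ | $1/8$ |
| Generalized Gaussian, $1<a<2$ | $\lvert t\rvert^a/a$ | $\frac14\left(\frac{a-1}2\right)^{a-1}$ |
| Hyperbolic secant | $\log\cosh t$ | $(\sqrt2-1)/4$ |

In the last two rows $f''$ tends to $0$ at infinity, so the energy is non-convex for every $\beta>0$.

## 7 Conclusion

Under (F) and (P), a restoration model is in one of two situations. Either its estimate depends continuously on the data and local descent approaches the global minimum, or even a coarse minimization is NP-hard. The proof uses both features of an edge-preserving prior: its minimum at zero copies a signal, and its concave tail reverses it. The total variation and the halftoning prior of [8] each have only one of these features, and both are handled by a maximum flow. The classification for non-convex fidelities, such as that of impulsive noise, remains open.

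## A Drawing the Network on the Lattice

The network of Section 5.4 consists of links whose tips meet in paths of at most three sites. We count the site of a constant as a tip. A *string* is a maximal series of links without branching. Each string contains a wire, so it has between $\ell$ and $B\ell$ links for a constant $B$.

*The network is bipartite.* Since $D$ is even, the two end tips of a string have opposite colours. In $S_\ell$, colour the middle site of each $T_i$ black. The middle sites of the $T_{ij}$ are then black, and the inner tips of their arms are white. An exclusion must join two white tips. It does so because it consists of two strings separated by the middle site of one junction. All three outputs are white.

In the whole network, a contact between two selectors always joins a triple with a dot to a triple without one. We exchange the colours in the former.

*Coarse drawing.* The strings are the edges of a planar graph of degree at most three. Indeed, variables and clauses are replaced by trees with at most three outside connections, which can be drawn in either cyclic order. Such a graph has an orthogonal grid drawing of polynomial size, computable in polynomial time [16]. Let $P_0$ bound its edge lengths.

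Dilate the drawing by a polynomially bounded integer $s\ge\max(64BP_0,\ell_0)$, and set $\ell=sP_0$. Each edge now has length at most $\ell$. It borders a private square of side $s/4$, in which a meander can add any even length up to $s^2/64\ge B\ell$. A string of $k$ links can thus be given a lattice path of length $k$ or $k-1$. We assign one or two links to each step of this path.

*Fine drawing.* Dilate again by $D/2$. At each vertex of these paths, put the middle one of the meeting tips (any one, if there are fewer than three) on the vertex or next to it, according to its colour. Put the other tips next to it, in the directions of their steps.

Draw each link in a corridor of width $D/20$ around its step, keeping it straight near its tips and near its middle. Fold each of its halves into a meander with rows two sites apart, inside a private square of side $D/50$. Such a square holds a length of order $D^2$. For large $D$, it therefore absorbs any even surplus up to $2D$, as well as a lateral shift of one site. The surplus is even because the tips lie on sites of their own colours.

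The sites of a link outside its segment lie at bounded distance from its middle, so they fit in the corridor. No unintended adjacency is created, and the drawing is an induced subgraph of $\mathbb Z^d$.
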